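\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hw}{\widehat{\omega}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the deviation inequality for online particle smoothing of partially observed stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the exponential deviation inequality of Gloaguen, Etienne and Le~Corff \cite{GEL} for the GRand PaRIS algorithm, an online particle smoother which needs only unbiased estimates of the transition density. The usual argument bounds the numerator and the denominator of the estimator at every time step and combines them through an inequality for random ratios. We observe instead that the estimator reaches a given level exactly when a certain martingale ends at a nonnegative value. One Chernoff bound then gives the result, with explicit constants. The only external result used is Hoeffding's lemma.
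\end{abstract}

\section{Introduction}

Consider a diffusion whose positions $X_0,\ldots,X_n$ at discrete times are seen only through noisy measurements $Y_0,\ldots,Y_n$. Likelihood inference in such a model calls for the conditional expectation, given the measurements, of sums of the form $\sum_k h_k(X_k,X_{k+1})$. The PaRIS algorithm of Olsson and Westerborn \cite{OW} approximates these expectations online with $N$ particles, but it has to evaluate the transition density, which is rarely known for a diffusion. Building on the random weight filter of \cite{FPR}, Gloaguen, Etienne and Le~Corff \cite{GEL} showed that positive unbiased estimates of this density are enough. Their main theorem \cite[Proposition~1]{GEL} states that the resulting GRand PaRIS algorithm makes an error of at least $\varepsilon$ at time $k$ with probability at most $b_k\exp(-c_kN\varepsilon^2)$.

Their proof follows the scheme of \cite[Theorem~5]{DGMO} and \cite[Theorem~1]{OW}, an induction on time. At each step the error is written as a ratio. Its numerator and its denominator are each split into a sampling error, bounded by Hoeffding's inequality, and an inherited error, bounded by the induction hypothesis. That hypothesis must therefore cover a whole class of test functions. An identity for the backward kernels of the model centers the numerator, and an inequality for random ratios \cite[Lemma~4]{DGMO} closes the step. The concentration results of \cite{OW} were later extended to general pseudo-marginal smoothers in \cite{GLO}. The scheme of \cite{DGMO} is also the one used for general backward kernels in \cite{DC} and for a conditional version of PaRIS in \cite{CMO}.

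A second line of work uses martingales. Unnormalized particle approximations have a classical martingale structure \cite[Chapter~7]{DM}, which Del Moral, Doucet and Singh \cite[Theorem~5.2]{DDS} extended to the smoother with exact backward sums. For the normalized estimator, \cite{DDS} derives concentration from moment bounds of all orders, while \cite{DLC} applies the Azuma--Hoeffding inequality to a leading term and a ratio inequality to a remainder. Both work under mixing conditions, which are not assumed in \cite{GEL}.

In this paper, the denominator is never estimated. For nonnegative weights $W^i$ with a positive sum,
\[
\frac{\sum_i W^i\tau^i}{\sum_i W^i}\ge a \quad\Longleftrightarrow\quad \sum_i W^i(\tau^i-a)\ge 0\,.
\]
The condition on the right only concerns a sign, so the weights may be multiplied by any common positive random factor at no cost. A suitable factor makes the sum the last value of a martingale. If $a$ exceeds the target by $\varepsilon$, the mean of this martingale is a negative multiple of $N\varepsilon$, and a Chernoff bound finishes the proof. No ratio inequality, backward kernel of the model or convergence result for the particle filter is needed.

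The two ingredients are not new. Clearing the denominator is an old device for ratio statistics, see Fieller \cite{Fieller}, and the martingale is the analogue for PaRIS of those in \cite{DM,DDS}. The contribution is the proof obtained by combining them. Lemmas~\ref{lem:AR} and~\ref{lem:step}, which describe one step of the algorithm, are versions of \cite[Lemmas~1 and~2]{GEL} and are proved again in full.

The model and the algorithm are recalled in Section~\ref{sec:algo}, and the inequality is stated in Section~\ref{sec:conv}. Appendix~\ref{sec:proofs} contains the proofs.

\section{The GRand PaRIS algorithm}
\label{sec:algo}

Let $(X_k)_{0\le k\le n}$ be a Markov chain in $\R^d$ with initial density $\chi$ and transition densities $q_k$ with respect to a $\sigma$-finite measure $\mu$. In \cite{GEL} it is obtained by sampling a solution to $\rmd X_t=\alpha(X_t)\rmd t+\rmd B_t$, with $B$ a Brownian motion, but this origin plays no role below. The observations are fixed, and $g_k(x)$ is the likelihood of $Y_k$ when $X_k=x$. Given measurable functions $h_0,\ldots,h_{n-1}$, write
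\[
L_k(x,\rmd y)=q_k(x,y)g_{k+1}(y)\mu(\rmd y)\,,\qquad H_k(x_{0:k})=\sum_{j=0}^{k-1}h_j(x_j,x_{j+1})\,.
\]
By Bayes' formula, the target $\E[H_k(X_{0:k})\,|\,Y_{0:k}]$ is
\begin{equation}
\label{eq:target}
\phi_{0:k|k}[H_k]=\frac{1}{Z_k}\int H_k(x_{0:k})\,\chi(x_0)g_0(x_0)\mu(\rmd x_0)\prod_{j=0}^{k-1}L_j(x_j,\rmd x_{j+1})\,,
\end{equation}
where $Z_k$ is the same integral with $H_k$ replaced by $1$. This is the quantity denoted by $\phi_k[T_kh_k]$ in \cite[Proposition~1]{GEL}.

The density $q_k$ is accessed through an estimator: for each $(x,y)$ one can draw a random variable $\zeta$, whose law may depend on $(k,x,y)$, such that
\begin{equation}
\label{eq:unbiased}
\hq_k(x,y;\zeta)>0\ \text{ a.s.}\qquad\text{and}\qquad \E[\hq_k(x,y;\zeta)]=q_k(x,y)\,.
\end{equation}
The particles are moved by an auxiliary particle filter \cite{PS}. It uses an initial density $\eta_0$ which is positive wherever $\chi$ is, positive proposal densities $p_k$, and positive adjustment multipliers $\vartheta_k$. Its weight functions are
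\[
\hw_0(x)=\frac{\chi(x)g_0(x)}{\eta_0(x)}\,,\qquad
\hw_{k+1}(x,y;\zeta)=\frac{\hq_k(x,y;\zeta)g_{k+1}(y)}{\vartheta_{k+1}(x)p_k(x,y)}\,.
\]

Fix $N\ge1$ and $\widetilde N\ge 1$. The algorithm starts from independent $\xi_0^1,\ldots,\xi_0^N$ with density $\eta_0$, with $\hw_0^i=\hw_0(\xi_0^i)$ and $\tau_0^i=0$. As is implicit in \cite{GEL}, the initial weights are taken not to vanish all at once; see Remark~\ref{rem:zero} otherwise. To go from time $k$ to time $k+1$, each of the following steps is performed for all $1\le i\le N$, with fresh randomness for every draw.
\begin{enumerate}[(i)]
\item Draw an index $I$ with probabilities proportional to $\{\hw_k^j\vartheta_{k+1}(\xi_k^j)\}_{j=1}^N$, then $\xi_{k+1}^i\sim p_k(\xi_k^I,\cdot)$, then $\zeta$. Set $\hw_{k+1}^i=\hw_{k+1}(\xi_k^I,\xi_{k+1}^i;\zeta)$.
\item For each $1\le\ell\le\widetilde N$, repeat the following trial until it succeeds. Draw $J$ with probabilities proportional to $\{\hw_k^j\}_{j=1}^N$, then $\zeta$, and accept $J$ with probability $\hq_k(\xi_k^J,\xi_{k+1}^i;\zeta)/\hat\sigma_+^k$. Call $J_k^{i,\ell}$ the accepted index.
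\item Set
\[
\tau_{k+1}^i=\frac{1}{\widetilde N}\sum_{\ell=1}^{\widetilde N}\Big\{\tau_k^{J_k^{i,\ell}}+h_k\big(\xi_k^{J_k^{i,\ell}},\xi_{k+1}^i\big)\Big\}\,.
\]
\end{enumerate}
Steps (i) and (ii) may use different estimators satisfying \eqref{eq:unbiased}, for instance an average of several replicates in step (i). The estimator of \eqref{eq:target} is
\[
\phi_k^N[\tau_k]=\frac{\sum_{i=1}^N\hw_k^i\tau_k^i}{\sum_{i=1}^N\hw_k^i}\,.
\]

Let $\F_k^N$ be the $\sigma$-field generated by all draws up to time $k$, and let $\G_{k+1}^N$ be generated by $\F_k^N$ and the draws of step (i). The threshold $\hat\sigma_+^k$ is a finite $\G_{k+1}^N$-measurable random variable, and it is assumed throughout that
\begin{equation}
\label{eq:A}
\sup_{i,j,\zeta}\ \hq_k(\xi_k^j,\xi_{k+1}^i;\zeta)\le\hat\sigma_+^k\,.\tag{A}
\end{equation}
This is the weakest of the three conditions under which the algorithm is defined in \cite{GEL}.

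\begin{lemma}
\label{lem:AR}
Given $\G_{k+1}^N$, the indices $J_k^{i,\ell}$ are independent, and $J_k^{i,\ell}$ equals $j$ with probability proportional to $\hw_k^jq_k(\xi_k^j,\xi_{k+1}^i)$.
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{sec:proofs}.
\end{proof}

\section{Convergence results}
\label{sec:conv}

Write $|f|_\infty=\sup|f|$ and $\osc(f)=\sup f-\inf f$. Two assumptions are needed.
\begin{itemize}
\item[\textbf{H1}] The functions $g_0,\ldots,g_n$ are positive.
\item[\textbf{H2}] The functions $\vartheta_1,\ldots,\vartheta_n$ and $\hw_0,\ldots,\hw_n$ are bounded.
\end{itemize}
These are the assumptions of \cite{GEL} without the upper bounds on $g_k$ and $p_k$. In \cite{GEL} the bounds on $\hw_k$ and $\osc(h_k)$ are printed for $k\ge1$, but the proof there uses them for every weight, $\hw_0$ included, and for every term of $H_n$. They are indexed accordingly here.

Define rescaled weights by $W_0^i=\hw_0^i$ and
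\begin{equation}
\label{eq:W}
W_{k+1}^i=C_k\,\hw_{k+1}^i\,,\qquad\text{where}\quad C_k=\frac1N\sum_{j=1}^NW_k^j\vartheta_{k+1}(\xi_k^j)\,.
\end{equation}
At each time they differ from the $\hw_k^i$ by a common positive factor. They may therefore replace the $\hw_k^i$ in the sampling probabilities, in Lemma~\ref{lem:AR} and in $\phi_k^N[\tau_k]$. Their advantage is that the next identity contains no random denominator.

\begin{lemma}
\label{lem:step}
Assume H1 and H2, let $0\le k\le n-1$, and let $h_k$ be bounded. Given $\F_k^N$, the triples $(\xi_{k+1}^i,W_{k+1}^i,\tau_{k+1}^i)$, $1\le i\le N$, are independent. If $f(x,t)=u(x)+tv(x)$ with $u$ and $v$ bounded and measurable, then
\[
\E\left[W_{k+1}^if(\xi_{k+1}^i,\tau_{k+1}^i)\,\middle|\,\F_k^N\right]
=\frac1N\sum_{j=1}^NW_k^j\int L_k(\xi_k^j,\rmd y)\,f\big(y,\tau_k^j+h_k(\xi_k^j,y)\big)\,.
\]
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{sec:proofs}.
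\end{proof}

\begin{proposition}
\label{prop:main}
Assume H1 and H2, and that $h_0,\ldots,h_{n-1}$ have finite oscillation. For $0\le k\le n$, set
\[
D_k=\sum_{j=0}^{k-1}\osc(h_j)\,,\qquad
z_k=\frac{Z_k}{|\hw_0|_\infty\prod_{j=1}^k|\vartheta_j|_\infty|\hw_j|_\infty}>0\,.
\]
If $D_k=0$, in particular if $k=0$, then $\phi_k^N[\tau_k]=\phi_{0:k|k}[H_k]$. Otherwise, for all $N\ge1$, $\widetilde N\ge1$ and $\varepsilon>0$,
\[
\PP\left(\left|\phi_k^N[\tau_k]-\phi_{0:k|k}[H_k]\right|\ge\varepsilon\right)
\le 2\exp\left(-\frac{2z_k^2}{(k+1)D_k^2}\,N\varepsilon^2\right).
\]
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{sec:proofs}.
\end{proof}

This is \cite[Proposition~1]{GEL}, with $b_k=2$ and an explicit $c_k$ which does not depend on $\widetilde N$.

\section{Conclusions}

The deviation inequality for the GRand PaRIS algorithm follows from a one-step expectation identity and Hoeffding's lemma, once the level to be exceeded is placed inside the test function. The argument covers general adjustment multipliers, any number of backward draws, and rejection thresholds which depend on the whole particle system. Like the result of \cite{GEL}, it concerns a fixed horizon. The constant $z_k$ typically decays geometrically in $k$, so the bound does not replace the long-term stability results obtained under mixing conditions in \cite{OW,GLO,DC}.

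\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:AR}]
Given $\G_{k+1}^N$, the loops in step (ii) are independent and each consists of i.i.d.\ trials. By \eqref{eq:unbiased} and \eqref{eq:A}, a trial for particle $i$ proposes and accepts $j$ with probability
\[
\pi_j=\frac{\hw_k^j}{\sum_{m}\hw_k^m}\cdot\frac{q_k(\xi_k^j,\xi_{k+1}^i)}{\hat\sigma_+^k}\,.
\]
As $\pi=\sum_j\pi_j>0$, the loop returns $j$ with probability $\sum_{m\ge0}(1-\pi)^m\pi_j=\pi_j/\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Given $\F_k^N$, the pairs $(\xi_{k+1}^i,W_{k+1}^i)$ are independent. By Lemma~\ref{lem:AR}, the $\tau_{k+1}^i$ are independent given $\G_{k+1}^N$, and the law of $\tau_{k+1}^i$ depends on the draws of step (i) only through $\xi_{k+1}^i$. The triples are therefore independent given $\F_k^N$.

Let $r(y)=\sum_jW_k^jq_k(\xi_k^j,y)>0$. Since $f$ is affine in $t$, it commutes with the average in step (iii). Lemma~\ref{lem:AR} then gives $\E[f(\xi_{k+1}^i,\tau_{k+1}^i)\,|\,\G_{k+1}^N]=\bar f(\xi_{k+1}^i)$, where
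\[
\bar f(y)=\frac{1}{r(y)}\sum_{j=1}^NW_k^jq_k(\xi_k^j,y)\,f\big(y,\tau_k^j+h_k(\xi_k^j,y)\big)\,.
\]
The weight $W_{k+1}^i$ is $\G_{k+1}^N$-measurable, so the expectation to be computed is $\E[W_{k+1}^i\bar f(\xi_{k+1}^i)\,|\,\F_k^N]$. By step (i), \eqref{eq:unbiased} and \eqref{eq:W}, it equals
\begin{multline*}
\sum_{j=1}^N\frac{W_k^j\vartheta_{k+1}(\xi_k^j)}{NC_k}\int p_k(\xi_k^j,y)\,
\frac{C_k\,q_k(\xi_k^j,y)g_{k+1}(y)}{\vartheta_{k+1}(\xi_k^j)p_k(\xi_k^j,y)}\,\bar f(y)\,\mu(\rmd y)\\
=\frac1N\int r(y)\bar f(y)g_{k+1}(y)\,\mu(\rmd y)\,.
\end{multline*}
Substituting the definition of $\bar f$ gives the identity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The horizon being arbitrary, it is enough to treat time $n$. If $D_n=0$, all the $h_k$ are constant and the estimator is exact. Let $D_n>0$. We bound the upper tail; the lower tail follows on replacing each $h_k$ by $-h_k$.

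\medskip\noindent\emph{Normalization.}
Replacing $h_k$ by $(h_k-\inf h_k)/D_n$ and $\varepsilon$ by $\varepsilon/D_n$, we may assume that $0\le h_k\le\osc(h_k)$ and $D_n=1$. Then $0\le\tau_k^i\le D_k$ by step (iii).

Multiplying $g_k$ or $\vartheta_k$ by a positive constant changes neither the estimator nor its target. Divide $g_0$ by $|\hw_0|_\infty$ and, for $k\ge1$, divide $\vartheta_k$ by $|\vartheta_k|_\infty$ and $g_k$ by $|\vartheta_k|_\infty|\hw_k|_\infty$. After this change, $\vartheta_k\le1$, $\hw_k\le1$ and $Z_n=z_n$. It follows that $0\le W_k^i\le1$ by \eqref{eq:W}, and that
\[
L_k(x,\R^d)=\vartheta_{k+1}(x)\int p_k(x,y)\,\E[\hw_{k+1}(x,y;\zeta)]\,\mu(\rmd y)\le1\,.
\]
Let $a=\phi_{0:n|n}[H_n]+\varepsilon>0$. Since $\phi_n^N[\tau_n]\le1$, we may assume that $a\le1$.

\medskip\noindent\emph{The martingale.}
Define deterministic functions by
\[
F_n(x,t)=t-a\,,\qquad F_k(x,t)=\int L_k(x,\rmd y)\,F_{k+1}\big(y,t+h_k(x,y)\big)\,,\quad 0\le k<n\,,
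\]
and set
\[
V_k^i=W_k^iF_k(\xi_k^i,\tau_k^i)\,,\qquad S_k=\sum_{i=1}^NV_k^i\,.
\]
As $S_n=\sum_iW_n^i(\tau_n^i-a)$, the event $\{\phi_n^N[\tau_n]\ge a\}$ is the event $\{S_n\ge0\}$.

By construction, $F_k(x,t)$ is the integral of $t+h_k+\cdots+h_{n-1}-a$ against a measure of mass at most one on the paths issued from $x$ at time $k$. Hence $F_k$ is affine in $t$ with bounded coefficients. For $0\le t\le D_k$, the integrand lies in $[-a,1-a]$. This interval contains $0$, so it also contains $F_k(x,t)$, and therefore
\[
V_k^i\in[-a,1-a]\,.
\]
The $V_0^i$ are independent and, by Lemma~\ref{lem:step}, so are the $V_{k+1}^i$ given $\F_k^N$. By \eqref{eq:target}, and by Lemma~\ref{lem:step} with $f=F_{k+1}$, their means are
\[
\E[V_0^i]=z_n\big(\phi_{0:n|n}[H_n]-a\big)=-z_n\varepsilon\,,\qquad
\E[V_{k+1}^i\,|\,\F_k^N]=S_k/N\,.
\]

\medskip\noindent\emph{The Chernoff bound.}
Let $\lambda>0$. Hoeffding's lemma (Lemma~\ref{lem:hoeffding} below), applied to each of the $N$ independent terms, yields
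\begin{equation}
\label{eq:mgf}
\E\big[e^{\lambda S_0}\big]\le e^{-\lambda Nz_n\varepsilon+N\lambda^2/8}\,,\qquad
\E\big[e^{\lambda S_{k+1}}\,\big|\,\F_k^N\big]\le e^{\lambda S_k+N\lambda^2/8}\,.
\end{equation}
By Markov's inequality and the tower property,
\[
\PP(S_n\ge0)\le\E\big[e^{\lambda S_n}\big]\le\exp\left(-\lambda Nz_n\varepsilon+(n+1)N\lambda^2/8\right).
\]
For $\lambda=4z_n\varepsilon/(n+1)$, the right-hand side is $\exp\{-2z_n^2N\varepsilon^2/(n+1)\}$, as required.
\end{proof}

\begin{remark}
\label{rem:zero}
If $\eta_0$ gives positive mass to $\{\chi=0\}$, all the initial weights may vanish, and the algorithm is then undefined. On this $\F_0^N$-measurable event, let it return any value taken by $H_n$, and set $S_k=0$ for all $k$. Both \eqref{eq:mgf} and the inclusion $\{\phi_n^N[\tau_n]\ge a\}\subset\{S_n\ge0\}$ remain true, so the same bound holds.
\end{remark}

\begin{lemma}[Hoeffding]
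\label{lem:hoeffding}
If a random variable $V$ takes its values in an interval of length one, then $\E[e^{\lambda V}]\le\exp(\lambda\E[V]+\lambda^2/8)$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
This is established in \cite[proof of Theorem~2]{Hoeffding}.
\end{proof}

\end{document}
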